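# A Short Proof of the Limit Theorem for a Quartic Dynamical System in Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper [1] describes the limits of a gradient system that computes canonical variates of two data sets with positive definite covariance matrices. We give a short proof of this description. All equilibria, of every rank, are found by diagonalizing one Gram matrix. Every solution converges, by Łojasiewicz's theorem, and an elementary argument shows that almost every solution selects the largest canonical correlations. The word "almost" is necessary: an example shows that the initial condition assumed in [1] is insufficient. We also treat the variant weighted by a diagonal matrix with distinct positive entries, and determine the equilibria of the triangular variant.

**Keywords:** Canonical correlation analysis, quartic cost function, gradient systems, equilibrium points

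## 1 Introduction

Canonical correlation analysis (CCA), introduced by Hotelling [2], seeks the most strongly correlated linear combinations of two sets of variables. It amounts to a singular value decomposition (SVD) of a whitened cross-covariance matrix. Dynamical systems such as those in [1, 3] aim to compute the leading part of this decomposition without forming matrix square roots.

The main result of [1], its Theorem 1, describes the limits of the gradient system of a quartic cost. Its proof assumes that the limit exists and has full rank. It fixes an SVD, expresses the limit through two unknown matrices, and solves a chain of equations for them. We proceed in the opposite order: we diagonalize the Gram matrix of the limit and *construct* the singular vectors from it. No equations remain to be solved, and no assumption on ranks or multiplicities is needed. We also prove convergence and, for almost every initial point, selection of the largest correlations. Neither is established in [1].

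The closest other work is that of Zhu, Li, Tang and Wakin [4] on matrix factorization with a balancing penalty (see Remark 2). They show that critical points have equal Gram matrices and that nonoptimal ones are strict saddles, distinguishing exact, over- and under-parameterization. A related unconstrained CCA cost is studied in [5]. Łojasiewicz's theorem was applied to principal component flows in [6], and the equilibria of a weighted flow of that kind are classified in [7]. Avoidance of strict saddles is usually deduced from the center-stable manifold theorem [8, 9].

Our ingredients are thus familiar. The equality of the Gram matrices appears in [1] and [4], and orthogonalizing columns and perturbing by a rank-one matrix are standard devices in matrix factorization. What we contribute is a shorter route. One diagonalization and one exact identity cover all ranks and multiplicities, and one differential inequality replaces invariant manifold theory. Apart from textbook facts, only Łojasiewicz's theorem is quoted, and only for the existence of the limit.

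All matrices are real. We write $x^T$ for the transpose, $x'$ for the time derivative, $X_j$ for the $j$th column of $X$, $|\cdot|$ for the Euclidean or Frobenius norm, and $\|\cdot\|$ for the operator norm. The unique positive semidefinite square root of a positive semidefinite matrix $S$ is $S^{1/2}$. "Almost every" refers to Lebesgue measure.

## 2 Formulation of the CCA Problem

Let $B\in\mathbb R^{m\times m}$ and $C\in\mathbb R^{n\times n}$ be symmetric positive definite, and let $A\in\mathbb R^{m\times n}$ have rank $\rho$. In CCA these are the two covariance matrices and the cross-covariance matrix. The canonical correlations are the nonzero singular values $\sigma_1\ge\dots\ge\sigma_\rho$ of the coherence matrix

$$K=B^{-1/2}AC^{-1/2}.$$

A *canonical triplet of order $k$* is a triple $(u,\Sigma,v)$, with $\Sigma$ a $k\times k$ diagonal matrix with positive diagonal, such that

$$u^Tu=v^Tv=I_k,\qquad Kv=u\Sigma,\qquad K^Tu=v\Sigma. \tag{1}$$

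The empty triplet, $k=0$, is allowed. A triplet is *leading* if the diagonal of $\Sigma$ consists of $\sigma_1,\dots,\sigma_k$ in some order.

The unknowns are $x\in\mathbb R^{m\times r}$ and $y\in\mathbb R^{n\times r}$, where $r\geq 1$. Throughout, we put

$$X=B^{1/2}x,\qquad Y=C^{1/2}y,\qquad S=X^TX=x^TBx,\qquad T=Y^TY=y^TCy.$$

At an equilibrium $(\bar x,\bar y)$ we also use the notation of [1]: $\bar B=S$, $\bar C=T$ and $\bar A=\bar x^TA\bar y=X^TKY$.

**Remark 1.** Every canonical triplet extends to an SVD of $K$. Indeed, $K_1=K-u\Sigma v^T$ satisfies $K_1v=0$ and $K_1^Tu=0$, so the singular vectors of $K_1$ with positive singular values can be appended to $u$ and $v$. Suppose now that a triplet has order $k\le r$ and is not a leading triplet of order $\min(r,\rho)$. The largest omitted singular value $\sigma>0$ has unit singular vectors $a,b$ with

$$Kb=\sigma a,\qquad K^Ta=\sigma b,\qquad u^Ta=0,\qquad v^Tb=0, \tag{2}$$

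and either $k<r$ or $\sigma$ exceeds the smallest diagonal entry of $\Sigma$.

## 3 Unconstrained Cost Functions

### 3.1 The Quartic Cost

The cost function of [1] is

$$F(x,y)=\operatorname{tr}(x^TAy)-\tfrac14\operatorname{tr}S^2-\tfrac14\operatorname{tr}T^2,$$

and its gradient system is

$$x'=Ay-Bxx^TBx,\qquad y'=A^Tx-Cyy^TCy. \tag{3}$$

**Remark 2.** Expanding the squares gives $F=\frac12|K|^2-\frac12|XY^T-K|^2-\frac14|S-T|^2$. Thus $-F$ is, up to a constant, a balanced factorization cost of the type studied in [4]. We will not need this identity.

In [1], the initial matrices are assumed to have full rank and nonzero components along the leading singular vectors. The conclusion drawn is that $\bar B$ is positive definite and that the limit comes from a leading triplet. Both conclusions can fail under that assumption.

**Example.** Take $m=n=2$, $r=1$, $B=C=I$, $A=\operatorname{diag}(\sigma_1,\sigma_2)$ with $\sigma_1>\sigma_2>0$, and $x(0)=(1,1)^T$.

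If $y(0)=-x(0)$, then $y=-x$ for all time and $x'=-Ax-|x|^2x$. The limit is zero.

If $y(0)=Jx(0)$ with $J=\operatorname{diag}(-1,1)$, then $y=Jx$ for all time and

$$x_1'=-(\sigma_1+|x|^2)x_1,\qquad x_2'=(\sigma_2-|x|^2)x_2.$$

The limit is $\bar x=\bar y=(0,\sqrt{\sigma_2})^T$, which belongs to the second correlation.

The following theorem is Theorem 1 of [1] with the correction that this example requires. For $r\le\rho$, the conclusions of [1] hold outside a null set of initial points. Parts (a) and (b) also describe the limit for every initial point in that set.

**Theorem 1.** *Let $B$ and $C$ be symmetric positive definite, and let $A$ and $r$ be arbitrary.*

*(a) The equilibria of (3) are exactly the pairs*

$$\bar x=B^{-1/2}uP,\qquad \bar y=C^{-1/2}vP,\qquad P=\Sigma^{1/2}w^T, \tag{4}$$

*where $(u,\Sigma,v)$ is a canonical triplet of order $k\le r$ and $w\in\mathbb R^{r\times k}$ has orthonormal columns. At such a point,*

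$$PP^T=\Sigma,\qquad P^TP=\bar B=\bar C,\qquad \bar A=\bar A^T=\bar B^2=\bar C^2. \tag{5}$$

*(b) Every solution of (3) exists on $[0,\infty)$ and converges to an equilibrium.*

*(c) For almost every initial point, the triplet of the limit is leading and has order $\min(r,\rho)$. If $r\le\rho$, then for these points $w$ is orthogonal, $P$ is nonsingular, and $\bar A,\bar B,\bar C$ are positive definite.*

**Proof:** (a) The equilibrium equations are

$$KY=XS,\qquad K^TX=YT. \tag{6}$$

They give $S^2=X^TKY=(Y^TK^TX)^T=T^2$, so $S=T$ by uniqueness of square roots. Write $S=w\Sigma w^T$, where $w$ has orthonormal columns and the diagonal matrix $\Sigma$ contains the nonzero eigenvalues of $S$. Define

$$u=Xw\Sigma^{-1/2},\qquad v=Yw\Sigma^{-1/2}.$$

Then $u^Tu=v^Tv=I$. Multiplying (6) on the right by $w\Sigma^{-1/2}$ gives $Kv=u\Sigma$ and $K^Tu=v\Sigma$. Since $X$ and $Y$ vanish on $\ker S$, we have $X=Xww^T=uP$ and $Y=Yww^T=vP$. This is (4). Conversely, (4) gives (5) and (6) by substitution.

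(b) We have $\operatorname{tr}S^2\ge|X|^4/r$ and $\operatorname{tr}T^2\ge|Y|^4/r$, so $F\to-\infty$ at infinity. Since $F$ increases along solutions, they are bounded and exist for all $t\ge0$. Since $F$ is a polynomial, they converge by Theorem 4 (see Appendix).

(c) Consider an equilibrium whose triplet is not a leading triplet of order $\min(r,\rho)$. Let $\lambda$ be the least eigenvalue of $S$, with unit eigenvector $e$. Remark 1 supplies $a,b,\sigma$ satisfying (2) with $\sigma>\lambda$; note that $\lambda=0$ when $k<r$.

Replace $(X,Y)$ by $(X+\varepsilon ae^T,\ Y+\varepsilon be^T)$. By (2), all cross terms vanish. Thus $S$ and $T$ increase by $\varepsilon^2ee^T$, and $X^TKY$ increases by $\sigma\varepsilon^2ee^T$. The change in $F$ is exactly

$$(\sigma-\lambda)\varepsilon^2-\tfrac12\varepsilon^4. \tag{7}$$

Hence the Hessian of $F$ has a positive eigenvalue at this equilibrium. By Lemma 5 (see Appendix), the initial points attracted to such equilibria form a null set. Finally, if $k=r$, then $P$ is nonsingular and (5) gives positive definiteness. ∎

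**Remark 3.** Formula (4) includes the second parameterization in [1]. Let $k=r$ and $\tilde w=w\Pi D_1$, where $\Pi$ is a permutation matrix and $D_1$ is a diagonal matrix of signs. Then $\tilde w$ diagonalizes $\bar B$, and

$$P=\Pi D_1\Sigma_1\tilde w^T,\qquad \Sigma_1=(\tilde w^T\bar B\tilde w)^{1/2}.$$

Moreover, if $r\le\rho$ and $\sigma_r>\sigma_{r+1}$ (with $\sigma_{\rho+1}=0$), the leading triplet in (c) can be fixed in advance. Once $\Sigma$ is ordered, any other leading triplet is $(uR,\Sigma,vR)$ with $R$ orthogonal and commuting with $\Sigma$, and $R$ can be absorbed into $w$.

The proof of the main theorem is complete, given the two results in the Appendix. The next two subsections concern the variants in [1].

### 3.2 The Triangular Variant

Let $UT(\cdot)$ denote the upper triangular part of a matrix, including its diagonal. The second system of [1] is

$$x'=Ay-Bx\,UT(x^TBx),\qquad y'=A^Tx-Cy\,UT(y^TCy). \tag{8}$$

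Its analysis in [1] assumes that $\bar B$ and $\bar C$ are diagonally dominant. That assumption can be dropped.

**Theorem 2.** *Let $B$ and $C$ be symmetric positive definite. At every equilibrium of (8), $\bar B=\bar C$ is diagonal and $\bar A=\bar B^2$. The equilibria of rank $r$ are exactly*

$$\bar x=B^{-1/2}u\Sigma^{1/2},\qquad \bar y=C^{-1/2}v\Sigma^{1/2},$$

*where $(u,\Sigma,v)$ is a canonical triplet of order $r$. For these, $\bar B=\bar C=\Sigma$ and $\bar A=\Sigma^2$.*

The sign matrix appearing in [1] is absorbed into $u$ and $v$.

**Proof:** The equilibrium equations are

$$KY_j=\sum_{l\le j}S_{lj}X_l,\qquad K^TX_j=\sum_{l\le j}T_{lj}Y_l.$$

Suppose inductively that the upper left blocks of $S$ and $T$ of size $j-1$ both equal $\operatorname{diag}(s_1,\dots,s_{j-1})$. For $i<j$ we then have $KY_i=s_iX_i$ and $K^TX_i=s_iY_i$. Evaluating each of $X_i^TKY_j$ and $Y_i^TK^TX_j$ in two ways gives

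$$s_iT_{ij}=(s_i+S_{jj})S_{ij},\qquad s_iS_{ij}=(s_i+T_{jj})T_{ij}.$$

Multiply these by $S_{ij}$ and $T_{ij}$, respectively, and add:

$$s_i(S_{ij}-T_{ij})^2+S_{jj}S_{ij}^2+T_{jj}T_{ij}^2=0.$$

Each term is nonnegative, and $S_{jj}=0$ forces $X_j=0$. Hence $S_{ij}=0$, and likewise $T_{ij}=0$. Now $S_{jj}^2=X_j^TKY_j=T_{jj}^2$, which completes the induction.

So $S=T$ is diagonal and (6) holds, whence $\bar A=S^2$. If the rank is $r$, we may take $w=I$ in the proof of Theorem 1(a). The converse follows by substitution. ∎

### 3.3 The Weighted Quartic Cost

Let $D=\operatorname{diag}(d_1,\dots,d_r)$, and let $F_D$ be obtained from $F$ by replacing its first term with $\operatorname{tr}(x^TAyD)$. The gradient system of $F_D$ is

$$x'=AyD-Bxx^TBx,\qquad y'=A^TxD-Cyy^TCy. \tag{9}$$

**Theorem 3.** *Let $B$ and $C$ be symmetric positive definite, and let the $d_j$ be positive and distinct. Every solution of (9) converges to an equilibrium. The equilibria of rank $r$ are exactly*

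$$\bar x=B^{-1/2}u(D\Sigma)^{1/2},\qquad \bar y=C^{-1/2}v(D\Sigma)^{1/2},$$

*where $(u,\Sigma,v)$ is a canonical triplet of order $r$. For these, $\bar B=\bar C=D\Sigma$ and $\bar A=D\Sigma^2$.*

*If $r\le\rho$, then for almost every initial point the limit has rank $r$, its triplet is leading, and $d_i>d_j$ implies $\Sigma_{ii}\ge\Sigma_{jj}$.*

**Proof:** Convergence follows as in Theorem 1(b). At an equilibrium, $KYD=XS$ and $K^TXD=YT$, so $\bar AD=S^2$ and $D\bar A=T^2$. Thus $DS^2=T^2D$ and, by transposition, $S^2D=DT^2$. It follows that

$$D^2S^2=DT^2D=S^2D^2.$$

Since the $d_j^2$ are distinct, $S^2$ is diagonal. Hence $T^2=S^2$ and $S=T=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$.

With $s_j=\lambda_j/d_j$, the equations become $KY_j=s_jX_j$ and $K^TX_j=s_jY_j$. The normalized nonzero columns $u_j,v_j$ therefore form a canonical triplet with values $s_j$. This gives the stated formulas, and the converse follows by substitution.

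Let $r\le\rho$. By Lemma 5, it remains to find a positive Hessian direction at each equilibrium excluded by the last assertion.

If the triplet is not a leading triplet of order $r$, Remark 1 gives $a,b,\sigma$ with $\sigma>s_j$ for some $j$, where $s_j=0$ for a zero column. As in (7), adding $\varepsilon(a,b)$ to $(X_j,Y_j)$ changes $F_D$ by $d_j(\sigma-s_j)\varepsilon^2-\frac12\varepsilon^4$.

If the rank is $r$ but $d_i>d_j$ and $\delta=s_j-s_i>0$, add $\alpha(u_j,v_j)$ to $(X_i,Y_i)$ and $\beta(u_i,v_i)$ to $(X_j,Y_j)$. The quadratic part of the change in $F_D$ is

$$\delta(d_i\alpha^2-d_j\beta^2)-\big(\alpha\sqrt{\lambda_j}+\beta\sqrt{\lambda_i}\big)^2.$$

This form has determinant $-\delta(d_i-d_j)(\lambda_i+\lambda_j)<0$, so it takes a positive value. ∎

## 4 Conclusion

The description of the limits in [1] follows from diagonalizing the common Gram matrix of an equilibrium. For the quartic system, and for the weighted system with distinct positive weights, every solution converges. When $r\le\operatorname{rank}A$, almost every solution recovers the $r$ largest canonical correlations. For the triangular system we have described the equilibria, and hence the possible limits, but make no claim about convergence or about which triplet is selected.

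## 5 Appendix

### 5.1 Two Facts about Gradient Systems

**Theorem 4** (Łojasiewicz [10]; see also [11]). *If $f:\mathbb R^N\to\mathbb R$ is real analytic, every solution of $z'=\nabla f(z)$ that is bounded on $[0,\infty)$ converges to a critical point of $f$.*

The conclusion of the next lemma is well known. We prove it by applying the classical quadratic-form instability argument of Lyapunov and Chetaev to the difference of two solutions. The final covering step is the one used in [8, 9].

**Lemma 5.** *Let $f:\mathbb R^N\to\mathbb R$ be smooth, and suppose that all solutions of $z'=\nabla f(z)$ exist on $[0,\infty)$. Call a critical point unstable if its Hessian has a positive eigenvalue. Then the initial points whose solutions converge to an unstable critical point form a null set.*

**Proof:** Let $H$ be the Hessian at an unstable critical point, and let $H\xi=\mu\xi$ with $\mu>0$ and $\xi\ne0$. Choose $c\in(0,\mu)$ so that $L=H-cI$ is invertible. Choose a closed ball $U$ centered at the point on which $\|\nabla^2f-H\|\le1/\|L^{-1}\|$. Let $Z_U$ be the closed set of initial points whose solutions remain in $U$ for all $t\geq0$.

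By convexity of $U$, the difference $h$ of two such solutions satisfies $h'=(H+E(t))h$ with $\|E(t)\|\le1/\|L^{-1}\|$. In particular, $|Eh|\le|Lh|$. For $q=h^TLh$ we obtain

$$q'-2cq=2|Lh|^2+2(Lh)^TEh\ge0.$$

Thus $q(t)\ge q(0)\exp(2ct)$. Since $q$ is bounded, $q(0)\le0$. But $\xi^TL\xi>0$, so $h(0)$ is not a nonzero multiple of $\xi$. Hence $Z_U$ meets each line parallel to $\xi$ at most once, and it is null by Fubini's theorem.

The interiors of countably many of these balls cover all unstable critical points. A solution converging to such a point lies in one of the corresponding sets $Z_U$ at some integer time $l$. The time-$l$ map is a local diffeomorphism, so the preimage of $Z_U$ under it is null. The union of these preimages over $U$ and $l$ is a countable union of null sets. ∎

## References

[1] The source paper, on dynamical systems for two-set canonical correlation analysis; in particular, Section 3, Theorems 1–3. The copy used has no title or byline. Evident misprints in its formulas have been corrected here.

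[2] H. Hotelling, "Relations between two sets of variates," *Biometrika* 28 (1936), 321–377.

[3] M. A. Hasan, "Adaptive diagonalization for canonical correlation analysis," conference paper, 2007.

[4] Z. Zhu, Q. Li, G. Tang and M. B. Wakin, "The global optimization geometry of low-rank matrix optimization," arXiv:1703.01256; Lemma 2 and Appendix A.

[5] J. Chapman, L. Wells and A. Lawry Aguila, "Unconstrained stochastic CCA: Unifying multiview and self-supervised learning," ICLR 2024, arXiv:2310.01012.

[6] S. Yoshizawa, U. Helmke and K. Starkov, "Convergence analysis for principal component flows," *Int. J. Appl. Math. Comput. Sci.* 11 (2001), 223–236.

[7] S. Yoshizawa, "Singularities of the Oja–Brockett flow," arXiv:2612.14647.

[8] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, "First-order methods almost always avoid saddle points," arXiv:1710.07406.

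[9] I. Panageas and G. Piliouras, "Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions," ITCS 2017.

[10] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria 1982–1983*, Università di Bologna, 1984, 115–117.

[11] P.-A. Absil, R. Mahony and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.* 16 (2005), 531–547.
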